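# Averaging Is Enough: Fast-Forwarding Graph Diffusion Without Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed graph filters can replace $m$ steps of diffusion by about $\sqrt m$ message-passing layers. This acceleration is usually credited to cancellation between positive and negative terms. We prove that cancellation is unnecessary. On every weighted undirected graph, a constant number of channels and $\sqrt m$ layers of one-hop convex averaging suffice, up to factors polynomial in the inverse accuracy and in the logarithm of the inverse smallest stationary probability. The guarantee holds in total variation at every node, so the entire interaction profile is preserved. Equivalently, a walker with a clock and a constant number of bits of memory can fast-forward any reversible Markov chain quadratically. The proof pools the graph into clusters between which diffusion makes only polylogarithmically many jumps, and then sums over all clusters quickly and without collisions. A lower bound shows that, at fixed accuracy, the depth is optimal up to polylogarithmic factors.

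## 1 Introduction

A graph neural network (GNN) with $T$ local layers can reach $T$ hops, but it may place almost all of its influence much closer. Bianchi [1] makes this precise for *positive diffusions*, the nonnegative mixtures of powers of a random-walk matrix. On diffusive graphs, such a mixture needs depth of order $m$ to retain the range of a target built from walks of length $m$, although that range is only $\sqrt m$. A Chebyshev filter approximates the target in depth about $\sqrt m$. That work attributes the gap to nonnegative averaging, and separately identifies cancellation as a source of numerical error.

This raises the question of whether fast long-range propagation requires subtraction. The answer is easy if every source node has a private channel, because its value can then travel along shortest paths. With bounded width, all sources must share a few numbers per node. Signed filters let these signals mix and later cancel the unwanted parts. An averaging network has no such operation: whatever it mixes stays mixed.

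We show that bounded-width averaging nevertheless achieves the quadratic acceleration, with no assumption on degrees, volume growth, or transport. There are three contributions.

1. **Fast-forwarding by averaging.** Four channels realize restart diffusion, and ten realize any positive diffusion, in depth $\sqrt m$ times a polylogarithmic factor at fixed accuracy. Some logarithmic factor is necessary.
2. **A pooling theorem for interaction profiles.** Every graph has a random reweighted minor that nearly preserves each row of the restart operator. The expected number of jumps on this minor is polylogarithmic, however large $m$ is.
3. **A routing theorem for random forests.** With high probability, two nonnegative channels can sum over all trees of a random spanning forest in about $\sqrt m$ layers. The trees themselves may have height of order $m$.

## 2 From Positive Diffusion to Averaging Networks

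**Graphs and targets.** Let $\mathcal G=(V,E)$ be an undirected graph with $n\ge2$ nodes, positive edge weights $c_{xy}$, and no isolated nodes. Self-loops are allowed, and $d(u,v)$ is the hop distance. Put
$$
\deg(x)=\sum_y c_{xy},\qquad P(x,y)=\frac{c_{xy}}{\deg(x)},\qquad \pi_x=\frac{\deg(x)}{\sum_y\deg(y)},\qquad N=\frac1{\min_x\pi_x}.
$$
Every finite irreducible reversible chain has this form. Always $N\ge n$, and $N\le n^2$ on unweighted graphs. Our main target is restart diffusion, or personalized PageRank:
$$
R=(1-\beta)(I-\beta P)^{-1},\qquad 0<\beta<1,\qquad m=\frac1{1-\beta}.
$$

**Averaging networks.** A *nonnegative network* of width $w$ and depth $T$ is a sequence of nonnegative matrices $Q_1,\dots,Q_T$ indexed by $V\times\{1,\dots,w\}$, with
$$
Q_t\big((u,i),(v,j)\big)=0\quad\text{whenever } d(u,v)>1 .
$$
The input $\mathbf x\in\mathbb R^V$ is copied to all channels, the layers are applied in order, and the first channel is returned. We write the output as $A\mathbf x$ and call $A$ the operator of the network. An *averaging network* is one in which every row of every $Q_t$ sums to one.

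An averaging network is thus a graph attention network whose attention weights depend on the graph and the layer, but not on the input. Read backwards, its layers are the transitions of a walker with $w$ memory states. The row $A_u=A(u,\cdot)$ is the law of the endpoint of this walker when it starts at $u$.

**Measuring error and range.** Let $\|\cdot\|_p$ be the operator norm on $\ell_p(\pi)$, and let $|\cdot|_1$ be the unweighted $\ell_1$ norm of a vector. Then $\|A-R\|_\infty=\max_u|A_u-R_u|_1$ is twice the worst total-variation error of a row. The norm $\|\cdot\|_2$ is the spectral norm after symmetric normalization. Following [1], the *realized range* $r_q(A;u)$ is the radius of the smallest ball around $u$ to which $A_u$ assigns mass at least $q$. Logarithms are natural, and implied constants are absolute.

## 3 Why Averaging Need Not Be Slow

This section states the results and explains how they fit together. Appendix A contains all proofs.

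### 3.1 A constant number of channels gives square-root depth

**Theorem 1 (Fast-forwarding restart diffusion).** *For every graph, every $\beta\in(0,1)$, and every $\varepsilon\in(0,1/2)$, the following hold.*

*(a) There is an averaging network of width four and depth*
$$
O\!\left(\sqrt m\;\varepsilon^{-6}\log^9(N/\varepsilon)\right)
$$
*whose operator $A$ is reversible with respect to $\pi$ and satisfies $\|A-R\|_p\le\varepsilon$ for all $1\le p\le\infty$.*

*(b) There is an averaging network of width four and depth $O(\sqrt m\,\varepsilon^{-2}\log^3(N/\varepsilon))$ such that $\|A-R\|_2\le\varepsilon$ and $|A_u(B)-R_u(B)|\le\varepsilon$ for every node $u$ and every ball $B$ around $u$.*

The weights come from a randomized procedure made of rank-one updates and shortest-path computations. Once chosen, they work for all inputs. Table 1 compares part (a) with the standard constructions.

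| Realization of $R$ | Weights | Width | Depth, up to a constant |
|---|---|---|---|
| Restart iteration | nonnegative | $2$ | $m\log(1/\varepsilon)$ |
| One channel per source | nonnegative | $n$ | $\sqrt m\log(N/\varepsilon)$ |
| Chebyshev filter | signed | $3$ | $\sqrt m\log(N/\varepsilon)$ |
| Theorem 1(a) | nonnegative | $4$ | $\sqrt m\,\varepsilon^{-6}\log^9(N/\varepsilon)$ |

*Table 1: Resources sufficient for $\|A-R\|_\infty\le\varepsilon$ on every graph.*

The acceleration extends to every distribution of walk lengths, including the single power $P^m$.

**Theorem 2 (Fast-forwarding every positive diffusion).** *There is an absolute constant $C$ with the following property. Let $m\ge1$ be an integer, let $\varepsilon\in(0,1/2)$, and let $M=\sum_{t=0}^m w_tP^t$, where $w_t\ge0$ and $\sum_tw_t=1$. Some averaging network of width ten and depth $O\big(\sqrt m\,(\varepsilon^{-1}\log 2N)^C\big)$ satisfies $\|A-M\|_\infty\le\varepsilon$.*

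These results do not contradict the depth bound in [1, Theorem 3]. Nonnegative layers that communicate only through $P$, with channel weights shared by all nodes, produce a positive diffusion, and that bound applies to them. Our layers give each edge its own weights. The quadratic cost therefore comes from this restriction on the layers, and nonnegativity alone does not impose it.

**Corollary 1 (Range and execution).** *For the networks in Theorem 1, every node $u$, and $\varepsilon<q<1-\varepsilon$,*
$$
r_{q-\varepsilon}(R;u)\le r_q(A;u)\le r_{q+\varepsilon}(R;u).
$$
*The same holds in Theorem 2 with $M$ in place of $R$. If nodes have at most $\Delta$ neighbors, evaluating such a network of depth $T$ in the standard floating-point model with unit roundoff $\mathsf u$ changes each output by at most $\big((1+\mathsf u)^{(10\Delta+11)T}-1\big)\max_v|\mathbf x_v|$.*

### 3.2 Pooling removes the dependence on diffusion time

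Set $\kappa_v=\deg(v)/(m-1)$. A *pooled graph* consists of a forest $F_0\subseteq E$ of contracted edges and new weights $\hat c_e\ge0$ on the other edges. The components of $(V,F_0)$ are its *clusters*.

At a cluster, the *pooled walk* either jumps across an edge $e$ leaving the cluster or stops at a node $v$ inside it. These options have probabilities proportional to $\hat c_e$ and $\kappa_v$. For a walk started at the cluster of $u$, let $\hat R_u$ be the law of the stopping node and $\mathcal J(u)$ the expected number of jumps. Without contraction or reweighting, $\hat R=R$, and $\mathcal J(u)$ can be $m-1$.

We also need the *random spanning forest* $F$. Join a new ground node $\partial$ to every $v$ by an edge of weight $\kappa_v$. Sample a spanning tree with probability proportional to the product of its weights, and discard the edges at $\partial$.

**Theorem 3 (Profile-preserving pooling).** *For every $\delta>0$ there is a random pooled graph with $\mathbb E\hat R=R$ such that, for every node $u$,*
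$$
\mathbb E\,\mathrm{KL}(\hat R_u\,\|\,R_u)\le36\,\delta\log n\log N,\qquad
\mathbb E\,\mathcal J(u)\le12\,\delta^{-2}\log^2n .
$$
*It can be coupled with the random spanning forest so that $F_0\subseteq F$.*

Neither bound involves $m$. The construction randomly contracts, deletes, or reweights edges whose endpoints have nearly equal rows, and leaves the other edges in place. A jump between substantially different rows reveals information about the stopping node. That node has entropy at most $\log n$, which limits the number of such jumps.

### 3.3 The clusters can be summed without collisions

Simulating one pooled jump on $\mathcal G$ requires a *cluster sum*: every node must receive the sum of the values in its cluster. Following the contracted edges can take order $m$ layers. Shortest paths are faster, but many clusters may need the same node at the same time.

**Theorem 4 (Routing a random forest).** *Let $\eta\in(0,1/2)$. With probability at least $1-\eta$, the random spanning forest $F$ has the following property. For every $F_0\subseteq F$, the cluster sum of $F_0$ is the operator of a nonnegative network of width two and depth $O(\sqrt m\,\log(N/\eta)\log n)$.*

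Theorem 1(a) follows by simulating the few jumps of Theorem 3 with these cluster sums and averaging several independent poolings.

### 3.4 Signs still save a logarithmic factor

In the norm $\|\cdot\|_2$, Chebyshev filters reach constant accuracy in depth $O(\sqrt m)$, independently of the graph [1, Proposition 3]. Averaging cannot match this exactly.

**Proposition 1 (Lower bound at every width).** *For integers $k\ge26$ and $2\le\ell\le2^k$, replace each edge of the $k$-dimensional hypercube by a path of length $\ell$, and let $m=1+2k\ell^2$. Every averaging network with $\|A-R\|_2\le1/4$ or $\|A-R\|_\infty\le1/4$ has depth at least $k\ell/10=\Omega(\sqrt{m\log N})$.*

## 4 Related Work

Lifted Markov chains use memory to accelerate convergence to stationarity [2, 3, 4]. There the target is a single distribution. Here there are $n$ different target rows, which must share the same channels. The closest transient result is that of Apers, Sarlette, and Ticozzi [5], who simulate local stochastic evolutions by a walker that stores a clock and its starting node. For accelerated reversible diffusion, Theorem 2 replaces the stored node by one of ten states. Quantum fast-forwarding [6] also gives square-root depth, through a Chebyshev expansion acting on amplitudes.

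Unbiased contraction, deletion, and reweighting of edges were developed by Li and Schild [7] and by Bravo-Hermsdorff and Gunderson [8]. Our Lemma 2 is their update. They control quadratic forms on a prescribed subspace and Frobenius error, respectively. The new features of Theorem 3 are the relative-entropy control of every row and the bound on the number of jumps. Its logarithmic estimates are related in spirit to the localization of electrical flows [9, 10]. Random forests were used for coarse-graining by Avena et al. [11]. The tree-averaging estimator behind Theorem 1(b) is due to Pilavcı et al. [12].

Theorem 4 is a statement about low-congestion shortcuts, a notion introduced by Ghaffari and Haeupler [13]. Distributed Laplacian solvers already combine minors with shortcuts [14], but they use subtraction, and their cost depends on the worst-case shortcut quality of the graph. Lemma 4 adapts the Carne–Varopoulos bound [15, 16] to loop-erased walks. Our union bound over greedy histories resembles the sampling argument in [17], and the summation uses tree contraction [18].

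## 5 Conclusions

Convex averaging with a constant number of channels accelerates every reversible diffusion quadratically while preserving the interaction profile of every node. At fixed accuracy, signed weights improve the worst-case depth by only a polylogarithmic factor.

The result is asymptotic, and we have not optimized its large logarithmic exponents. The weights are computed from the graph in advance, and we do not show that training finds them. The depth is also polynomial in $1/\varepsilon$. Whether bounded-width averaging can match the logarithmic dependence of Chebyshev filters remains open.

## A Theoretical Results and Proofs

### A.1 Conventions and standard facts

Networks for different components of $\mathcal G$ run in parallel, and nothing below requires connectedness. We first show that layers need not be normalized during a construction.

**Lemma 1 (Normalization).** *If a nonnegative network has an operator $A$ with positive row sums, then $\operatorname{diag}(A\mathbf 1)^{-1}A$ is the operator of an averaging network of the same width and depth.*

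*Proof.* Let $h_t$ and $y_t$ be the states after layer $t$ on inputs $\mathbf 1$ and $\mathbf x$. If $h_t(a)>0$, set $Q'_t(a,b)=Q_t(a,b)h_{t-1}(b)/h_t(a)$. Otherwise use the identity row; in that case $y_t(a)=0$, since $|y_t|\le h_t\max_v|\mathbf x_v|$. The new layers are local and row-stochastic. By induction their states satisfy $h_t(a)y'_t(a)=y_t(a)$. ∎

**Green's function.** Fix a pooled graph and write $c_e$ for its current weights. Self-loops of $\mathcal G$ matter only through $\kappa$ and are ignored here. Let $\Phi$ be the node-by-cluster indicator matrix, so that the cluster sum is $\Phi\Phi^\top$. For $e=xy$, put $b_e=\mathbf 1_x-\mathbf 1_y$. Define
$$
K=\operatorname{diag}(\kappa),\qquad L=\sum_{e\notin F_0}c_eb_eb_e^\top,\qquad
G=\Phi\big(\Phi^\top(L+K)\Phi\big)^{-1}\Phi^\top .
$$
Let $\bar d(v)$ be the total weight of the options at the cluster of $v$. By the Neumann series, $G(u,v)\bar d(v)$ is the expected number of visits to that cluster from $u$. Hence $\hat R=GK$, and an edge $xy$ between distinct clusters is crossed $c_{xy}(G(u,x)+G(u,y))$ times in expectation.

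The matrix $G$ is symmetric, and $G(a,x)/G(x,x)$ is the probability of hitting the cluster of $x$ from $a$. Counting only the visits from that hitting time onward gives the last inequality in
$$
0\le G(a,x)\le G(x,x)\le\frac1{\kappa_x},\qquad G(a,x)G(x,b)\le G(x,x)G(a,b). \tag{1}
$$
For $g=G(u,\cdot)$ and every $\phi$ that is constant on clusters, the definition of $G$ gives
$$
\sum_{e=xy\notin F_0}c_e(g_x-g_y)(\phi_x-\phi_y)+\sum_v\kappa_vg_v\phi_v=\phi_u. \tag{2}
$$

**Spanning trees.** Attach the ground node to the pooled graph, contract $F_0$, and sample a weighted spanning tree. Let $\mu$ be the law of the union $F$ of $F_0$ with the non-ground edges of this tree. For the original graph this is the random spanning forest. We use three facts [19, Chapter 4].

- **(T1)** For $e\notin F_0$, $\mu(e\in F)=p_e:=c_eb_e^\top Gb_e$. This is Kirchhoff's formula. Here $p_e<1$, because the ground edges alone connect the graph.
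- **(T2)** For disjoint edge sets $E_1,\dots,E_j$, $\mu(\bigcup_iE_i\subseteq F)\le\prod_i\mu(E_i\subseteq F)$. By the transfer-current theorem these probabilities are principal minors of a positive semidefinite matrix, so Fischer's inequality applies.
- **(T3)** In the original graph, let $\Gamma_u$ be the tree path from $u$ to $\partial$ without its last edge, and call its endpoint the *root* of $u$. Then $\Gamma_u$ is distributed as the loop erasure of the $P$-walk from $u$ that stops with probability $1-\beta$ before each step. This follows from Wilson's algorithm.

### A.2 Proof of Theorem 3

We begin with an operation under which both $G$ and $\mu$ change linearly.

**Lemma 2 (One-edge update).** *Let $e\notin F_0$ have positive weight, let $p=p_e$, and let $|\xi|\le1/\max\{p,1-p\}$. Multiply $c_e$ by*
$$
\frac{1+\xi(1-p)}{1-\xi p}\in[0,\infty],
$$
*where $0$ means deletion and $\infty$ means contraction. The new pooled graph satisfies*
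$$
G'=G-\xi c_e\,Gb_eb_e^\top G,\qquad
\mu'(F)=\mu(F)\big(1+\xi(\mathbf 1_{e\in F}-p)\big). \tag{3}
$$

*Proof.* A finite multiplier equals $1+s$ with $s=\xi/(1-\xi p)$. Since $s/(1+sp)=\xi$, the first identity is the Sherman–Morrison formula. The right side of the second identity reweights forests containing $e$ by the relative factor $1+s$, and it has total mass one by (T1). Contraction is the limit $s\to\infty$. ∎

An edge inside a cluster has $p=0$ and is never contracted, so $F_0$ remains a forest.

**Lemma 3 (Three estimates).** *In any pooled graph, fix $u$, let $g=G(u,\cdot)$, and let $\tau_e=|\hat R_x-\hat R_y|_1$ for $e=xy\notin F_0$. With the convention $0/0=0$,*
$$
\sum_e c_e\frac{(g_x-g_y)^2}{g_x+g_y}\le\frac12\log N, \tag{4}
$$
$$
\sum_e c_e(g_x+g_y)\,\tau_e^2\le2\log n, \tag{5}
$$
*and, for every such edge and every node $v$,*
$$
c_e(g_x+g_y)\,|\hat R(x,v)-\hat R(y,v)|\le3\hat R(u,v). \tag{6}
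$$

*Proof.* The function $g$ is positive on the component of $u$ in the pooled graph and zero elsewhere. Apply (2) with $\phi=\log g$ on that component and $\phi=0$ elsewhere. Since $\kappa_vg_v=\hat R(u,v)$, Jensen's inequality and (1) give
$$
\sum_ec_e(g_x-g_y)\log\frac{g_x}{g_y}
=\sum_v\hat R(u,v)\log\frac{g_u}{g_v}
\le\log\Big(g_u\sum_v\kappa_v\Big)\le\log N,
$$
where the sums run over that component. Now (4) follows from $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$.

For (5), let $\mathcal H$ denote Shannon entropy. A mixture $\nu=\sum_i\alpha_i\nu_i$ satisfies
$$
\mathcal H(\nu)-\sum_i\alpha_i\mathcal H(\nu_i)=\sum_i\alpha_i\mathrm{KL}(\nu_i\|\nu).
$$
Conditioning on the next move writes $\hat R_x$ as a mixture of neighboring rows and point masses. Telescope the identity along the pooled walk, which stops almost surely. The expected sum of $\mathrm{KL}(\hat R_y\|\hat R_x)$ over its jumps $x\to y$ is then at most $\mathcal H(\hat R_u)\le\log n$. By Pinsker's inequality, each jump across $e$ contributes at least $\tau_e^2/2$. Edges inside a cluster have $\tau_e=0$, so this proves (5).

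For (6), assume by symmetry that $G(x,v)\ge G(y,v)$. By (1), $c_e(G(x,x)-G(x,y))\le p_e\le1$. Using (1) twice more,
$$
c_eg_x\big(G(x,v)-G(y,v)\big)
\le c_eg_x\,G(x,v)\,\frac{G(x,x)-G(x,y)}{G(x,x)}
\le\frac{G(u,x)G(x,v)}{G(x,x)}\le G(u,v).
$$
Both $\xi=1$ and $\xi=-1$ are admissible in Lemma 2, and $G'(u,v)\ge0$ in each case. Therefore
$$
c_e|g_x-g_y|\big(G(x,v)-G(y,v)\big)\le G(u,v).
$$
Combine these bounds with $g_x+g_y\le2g_x+|g_x-g_y|$ and multiply by $\kappa_v$. ∎

**The construction.** Start from the original graph, with every non-loop edge *live*. While live edges remain, choose one, $e$, uniformly at random, and compute $\tau_e$ and $p_e$ in the current pooled graph.

- If $\tau_e>\delta$, *freeze* $e$. It keeps its current weight and is no longer live.
- Otherwise, apply Lemma 2 with $\xi=\pm1/\max\{p_e,1-p_e\}$, choosing the sign by a fair coin. If $e$ is deleted or contracted, it is no longer live.

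In the second case $|\xi|\le2$, and at least one sign deletes or contracts $e$. Thus each step reduces the number $M_t$ of live edges by one with probability at least $1/2$. The process ends almost surely, and summing over its steps gives
$$
\mathbb E\sum_t\frac1{M_t}\le2\sum_{j\le n(n-1)/2}\frac1j\le6\log n. \tag{7}
$$

By (3), the sequences $G^{(t)}$ and $\mu^{(t)}$ are martingales, and both are bounded. Hence the final operator has mean $R$. A forest sampled from the final $\mu$ contains $F_0$, and its unconditional law is $\mu^{(0)}$. This is the required coupling.

**The error.** An update at $e=xy$ changes $\hat R(u,v)$ by
$$
-\xi c_e(g_x-g_y)\big(\hat R(x,v)-\hat R(y,v)\big).
$$
By (6), this change vanishes where $\hat R(u,v)=0$. Bounding relative entropy by the $\chi^2$ divergence and applying (6) gives
$$
\mathrm{KL}(\hat R'_u\|\hat R_u)
\le4c_e^2(g_x-g_y)^2\!\!\sum_{v:\hat R(u,v)>0}\!\!\frac{(\hat R(x,v)-\hat R(y,v))^2}{\hat R(u,v)}
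\le12\,\tau_e\,c_e\frac{(g_x-g_y)^2}{g_x+g_y}.
$$
Updates occur only when $\tau_e\le\delta$. By (4), the conditional expectation of this divergence at step $t$ is at most $6\delta\log N/M_t$.

For a martingale $\nu_t$ of probability vectors, the mixture identity above yields
$$
\mathbb E\,\mathrm{KL}(\nu_\infty\|\nu_0)=\mathcal H(\nu_0)-\mathbb E\,\mathcal H(\nu_\infty)=\sum_t\mathbb E\,\mathrm{KL}(\nu_{t+1}\|\nu_t).
$$
Apply this to row $u$ and use (7). The result is the bound $36\,\delta\log n\log N$.

**The jumps.** Every edge that survives uncontracted is frozen, so in the final graph
$$
\mathcal J(u)\le\sum_{e=xy\text{ frozen}}c_e(g_x+g_y).
$$
After $e$ is frozen, $c_e$ is constant and $g$ remains a bounded martingale. In expectation, we may therefore evaluate the term of $e$ at the step when it is frozen. Using the values at step $t$ in the inner sum, followed by (5) and (7),
$$
\mathbb E\,\mathcal J(u)\le\mathbb E\sum_t\frac1{M_t}\sum_{\substack{e\text{ live}\\ \tau_e>\delta}}c_e(g_x+g_y)
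\le6\log n\cdot\frac{2\log n}{\delta^2}. \qquad∎
$$

### A.3 Proof of Theorem 4

Paths in this subsection are oriented. For a function $\omega$ on oriented edges, $\omega(\gamma)$ is its sum along $\gamma$. For a function $z$ on nodes, $z(\gamma)$ is its sum over the nodes of $\gamma$.

**Lemma 4 (Antisymmetric sums along the forest).** *If $\omega(x,y)=-\omega(y,x)$ and $|\omega|\le1$, then for every $u$ and $r\ge0$,*
$$
\Pr\big(\omega(\Gamma_u)>r\big)\le2\sqrt N\,e^{-r/\sqrt m}.
$$

*Proof.* Let $X$ be the stopped walk in (T3). Put $s=m^{-1/2}$ and $P_s(x,y)=P(x,y)e^{s\omega(x,y)}$. For $f\ge0$, reversibility and antisymmetry give
$$
\langle f,P_sf\rangle_\pi=\sum_{x,y}\pi_xP(x,y)\cosh(s\omega(x,y))f_xf_y\le\cosh(s)\,\|f\|_\pi^2 .
$$
Also $\beta\cosh s\le(1-\frac1m)e^{1/(2m)}\le1-\frac1{2m}$.

The partial sums $f_t=(1-\beta)\sum_{j\le t}(\beta P_s)^j\mathbf 1$ satisfy $0\le f_t\le m^{-1}\mathbf 1+\beta P_sf_t$. Taking the inner product with $f_t$ shows that $\|f_t\|_\pi\le2$. Letting $t\to\infty$ gives $\mathbb E_ue^{s\omega(X)}\le2\sqrt N$.

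The walks with loop erasure $(y_0,\dots,y_l)$ are obtained, each exactly once, by inserting at every $y_i$ a closed walk that avoids $y_0,\dots,y_{i-1}$. Reversing all these closed walks is an involution. It preserves the loop erasure and, by reversibility, the probability of the walk. It negates $\omega(X)-\omega(\Gamma_u)$. Hence
$$
\mathbb E\,e^{s\omega(X)}=\mathbb E\Big[e^{s\omega(\Gamma_u)}\cosh\big(s(\omega(X)-\omega(\Gamma_u))\big)\Big]\ge\mathbb E\,e^{s\omega(\Gamma_u)}.
$$
Markov's inequality completes the proof. ∎

**Loads and bad paths.** Set
$$
\zeta=\frac{\eta}{2n^2},\qquad D=\big\lceil2\sqrt m\,\log(4n^2\sqrt N/\zeta)\big\rceil,\qquad H=2(D+1).
$$
Given a load $z:V\to\mathbb Z_{\ge0}$, the *cost* of a path is the sum of $1+z_v$ over its nodes. Let $\operatorname{dist}_z(a,b)$ be the least cost of a path from $a$ to $b$ in $\mathcal G$. Call a simple path $\gamma$ from $a$ to $b$ *$z$-bad* if
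$$
\operatorname{dist}_z(a,b)>1+D+z(\gamma).
$$

Every list $\sigma$ of pairs of connected nodes determines a load $z_\sigma$, as follows. Start from zero. For each pair in turn, take a least-cost path under the current load, breaking ties by a fixed rule, and add one to the load of each of its nodes. We call this path the *route* of the pair.

**Lemma 5 (Few bad paths).** *With probability at least $1-\eta$, for every $j\ge0$ and every list $\sigma$ of $j$ pairs, $F$ contains at most $j$ node-disjoint $z_\sigma$-bad paths.*

*Proof.* Fix $z$, $a$, and $b$, and let $f=\operatorname{dist}_z(a,\cdot)$. On the component of $a$, let $\omega(x,y)$ be $f(y)-f(x)$ clipped to $[-1,1]$. Elsewhere set $\omega=0$. This function is antisymmetric.

For adjacent nodes in that component, $f(y)-f(x)\le1+z_y$, and therefore $f(y)-f(x)\le\omega(x,y)+z_y$. Summing along a path $\gamma$ from $a$ to $b$ gives $f(b)\le1+\omega(\gamma)+z(\gamma)$. A bad path thus has $\omega(\gamma)>D$.

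The forest contains at most one path from $a$ to $b$, and that path satisfies $\omega(\gamma)=\omega(\Gamma_a)-\omega(\Gamma_b)$. Apply Lemma 4 to $\omega$ and $-\omega$ with $r=D/2$, and sum over $a$ and $b$:
$$
\sum_{\gamma\ z\text{-bad}}\Pr(\gamma\subseteq F)\le4n^2\sqrt N\,e^{-D/(2\sqrt m)}\le\zeta .
$$
By (T2), $F$ contains $j+1$ node-disjoint $z$-bad paths with probability at most $\zeta^{j+1}$. There are at most $n^{2j}$ lists of length $j$, and $\sum_{j\ge0}n^{2j}\zeta^{j+1}\le2\zeta\le\eta$. ∎

From now on, assume that $F$ has the property in Lemma 5. A *packet* with route $(v_0,\dots,v_l)$ and start time $s\ge1$ occupies $v_i$ at time $s+i$.

**Lemma 6 (Collision-free scheduling).** *Given $h$ node-disjoint paths in $F$, one can send packets between the endpoints of at least $h/4$ of them so that all arrive by time $H$ and no two occupy the same node at the same time.*

*Proof.* Suppose that $j<h/4$ packets have been scheduled, each along a route that had cost at most $H$ when chosen. Let $\sigma$ list their endpoints and let $z=z_\sigma$. The total load is at most $jH$.

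The given paths are disjoint, so at most $2j$ of them have $z(\gamma)>H/2$. At most $j$ are $z$-bad, and $j$ have been served. Since $4j<h$, some unserved path has endpoints with $\operatorname{dist}_z\le1+D+H/2=H$. Let $\rho=(v_0,\dots,v_l)$ be their route.

Each earlier packet through $v_i$ excludes at most one start time at that node. Some start time $s\le z(\rho)+1$ is therefore free. The packet arrives at time $s+l\le z(\rho)+l+1\le H$, which continues the induction. ∎

**Summing over the clusters.** Fix $F_0\subseteq F$ and root each of its trees arbitrarily. Call the two channels *storage* and *transit*. We maintain a set of *active* nodes that contains the roots and is closed under lowest common ancestors. In each tree, the storage values of the active nodes add up to the sum of the inputs. Initially every node is active.

For an active non-root $a$, let $a^+$ be its nearest active proper ancestor. Let $\gamma_a$ be the tree path from $a$ up to, but excluding, $a^+$. These paths are node-disjoint. Indeed, if $\gamma_a$ and $\gamma_{a'}$ meet, then the lowest common ancestor of $a$ and $a'$ is active and lies on both paths, so it equals both $a$ and $a'$.

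Regard $a^+$ as the parent of $a$ in a forest on the active nodes. At least half of the active non-roots have at most one child. Keep those among them whose depth in this forest has the more common parity. This leaves at least a quarter of the active non-roots, none of which is the parent of another. Apply Lemma 6 to their paths.

For each served node $a$, copy its storage value into transit at the start time and move it along the route. One layer after arrival, add it to the storage of $a^+$, which is adjacent to the end of the route. Storage is otherwise unchanged, and unoccupied transit entries are set to zero. After $H+1$ layers, declare the served nodes inactive. The sums are preserved. So is closure under lowest common ancestors, because each served node had at most one child.

Each phase removes at least $1/16$ of the active non-roots. After at most $16\log n+1$ phases, only the roots remain. Add an initial layer that clears transit and a final layer that clears everything except the storage of the roots. The product of all layers is $U\oplus0$, where $U$ places each cluster total at its root.

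The transpose of a nonnegative one-hop layer is again such a layer. Appending the transposed layers in reverse order therefore computes $U^\top U=\Phi\Phi^\top$. The depth is $O(H\log n)=O(\sqrt m\log(N/\eta)\log n)$. ∎

### A.4 Proof of Theorem 1

**Part (a).** Choose
$$
\delta=\Big(\frac{\varepsilon}{70\log N}\Big)^2,\qquad
J=\Big\lceil\frac{192\log^2n}{\varepsilon\delta^2}\Big\rceil,\qquad
\eta=\frac\varepsilon8,\qquad
k=\Big\lceil\frac{12\log(2n)}{\varepsilon}\Big\rceil .
$$
Sample a pooled graph and a forest $F\supseteq F_0$ by Theorem 3. Let $\hat C$ be the symmetric $V\times V$ matrix of the weights $\hat c_e$ between distinct clusters. Let $W=\operatorname{diag}(\bar d)^{-1}\Phi\Phi^\top$, which is symmetric because $\bar d$ is constant on clusters. The recurrence
$$
\mathbf h_0=0,\qquad \mathbf h_{j+1}=W(K\mathbf x+\hat C\mathbf h_j) \tag{8}
$$
gives $\mathbf h_J=G_JK\mathbf x$, where $G_J=\sum_{j<J}(W\hat C)^jW$ is symmetric. The entry $(G_JK)(u,v)$ is the probability that the pooled walk from $u$ stops at $v$ after fewer than $J$ jumps.

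The mass $\rho_u$ missing from row $u$ is at most $\mathcal J(u)/J$. Define $B=G_JK+\operatorname{diag}(\rho)$ if $F$ has the property in Theorem 4, and $B=I$ otherwise. In either case $B$ is row-stochastic. It is also $\pi$-reversible, since $\kappa$ is proportional to $\pi$. Pinsker's inequality, Jensen's inequality, and Theorem 3 give
$$
\mathbb E\,|B_u-R_u|_1\le\sqrt{72\,\delta\log n\log N}+\frac{2\,\mathbb E\mathcal J(u)}J+2\eta\le\frac\varepsilon8+\frac\varepsilon8+\frac\varepsilon4=\frac\varepsilon2 .
$$

Let $A$ be the mean of $k$ independent copies of $B$. The row errors of the copies lie in $[0,2]$. By convexity and the multiplicative Chernoff bound,
$$
\Pr\big(|A_u-R_u|_1>\varepsilon\big)\le e^{-k\varepsilon/12}\le\frac1{2n}.
$$
Thus $\|A-R\|_\infty\le\varepsilon$ with probability at least $1/2$. Fix such an outcome. The operator $A-R$ is self-adjoint on $\ell_2(\pi)$, so its norms for $p=1$ and $p=\infty$ agree. Riesz–Thorin interpolation gives the bound for all $p$.

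To implement $A$, keep $\mathbf x$ in one channel and the running sum of the copies in another. The remaining two channels evaluate (8), one copy at a time. Each iteration uses one cluster sum and $O(1)$ further layers. The depth is
$$
O\big(kJ\sqrt m\log(N/\varepsilon)\log n\big)=O\big(\sqrt m\,\varepsilon^{-6}\log^9(N/\varepsilon)\big).
$$
Since $A\mathbf 1=\mathbf 1$, Lemma 1 turns this into an averaging network with the same operator.

**Part (b).** Let $\Pi_F$ take the $\pi$-weighted average on each tree of $F$. Given $F$, the root of each tree is distributed proportionally to $\kappa$, and hence to $\pi$. By (T3), the root of $u$ has law $R_u$. Therefore $\mathbb E\,\Pi_F=R$.

Let $A$ be the mean of $k=\lceil8\varepsilon^{-2}\log(8n)\rceil$ independent copies of $\Pi_F$. Both $\Pi_F$ and $R$ are self-adjoint with spectrum in $[0,1]$, so $\|\Pi_F-R\|_2\le1$. The matrix Hoeffding inequality [20, Theorem 1.3] states that the mean of $k$ independent, centered, self-adjoint $n\times n$ contractions has norm above $\varepsilon$ with probability at most $2ne^{-k\varepsilon^2/8}$. Here this is at most $1/4$.

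There are at most $n^2$ pairs consisting of a node and a ball around it. By the scalar Hoeffding inequality, some ball mass has error above $\varepsilon$ with probability at most $2n^2e^{-2k\varepsilon^2}\le1/4$. Theorem 4 with $\eta=1/(4k)$ fails for some copy with probability at most $1/4$.

Fix an outcome in which none of these three events occurs. Each $\Pi_F$ is one cluster sum between two positive diagonal scalings. The four-channel implementation from part (a) and Lemma 1 give the stated depth. ∎

### A.5 Proof of Theorem 2

Put $Q=P^2$, $\eta=\varepsilon/7$, and $\nu=\lceil\log_2(\sqrt N/\eta)\rceil$. We first show that the rows of $Q^s$ vary slowly with $s$.

**Lemma 7 (Regularity in time).** *For integers $s\ge4\nu^2$ and $s'\ge0$,*
$$
\|Q^{s'}-Q^s\|_\infty\le8\nu^2\,\frac{|s'-s|}s+2\eta .
$$

*Proof.* The right side exceeds two unless $s'$ lies in $\mathcal I=[s/2,3s/2]$, so assume $s'\in\mathcal I$. Fix $u$ and $\mathbf x\in[-1,1]^V$. By the spectral theorem, $(Q^j\mathbf x)_u=\phi(j)$ for integers $j\ge1$, where $\phi(z)=\sum_ia_i\lambda_i^z$ and $0<\lambda_i\le1$. Cauchy–Schwarz gives $\sum_i|a_i|\le\sqrt N$.

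Thus $\phi$ is entire and bounded by $\sqrt N$ on $\operatorname{Re}z\ge0$. By Cauchy's estimates, its Taylor polynomial $\psi$ of degree $\nu$ at $s$ satisfies $|\phi-\psi|\le\sqrt N\,2^{-\nu}\le\eta$ on $\mathcal I$. In particular, $|\psi|\le2$ at the integers in $\mathcal I$.

Let $Y=\max_{\mathcal I}|\psi|$. Markov's inequality for polynomials gives $|\psi'|\le2\nu^2Y/s\le Y/2$ on $\mathcal I$. Every point of $\mathcal I$ is within distance one of an integer in $\mathcal I$, so $Y\le2+Y/2$. Hence $Y\le4$ and $|\psi'|\le8\nu^2/s$, which proves the bound. ∎

**A single power.** Let $k=\lceil128\nu^4/\eta^2\rceil$ and $s\ge k$. Set
$$
\gamma=\frac s{s+k},\qquad B=(1-\gamma)(I-\gamma Q)^{-1}.
$$
Then $B^k=\mathbb E\,Q^S$, where $S$ is a sum of $k$ independent geometric variables. It has mean $s$ and variance $s+s^2/k\le2s^2/k$. Lemma 7 gives
$$
\|B^k-Q^s\|_\infty\le8\nu^2\sqrt{2/k}+2\eta\le3\eta .
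$$

To realize $B$, consider the bipartite double cover of $\mathcal G$. Its transition matrix is $\left(\begin{smallmatrix}0&P\\P&0\end{smallmatrix}\right)$, and its smallest stationary probability is $1/(2N)$. For $\beta=\sqrt\gamma$, the upper-left block of its restart operator is $B/(1+\beta)$, and $1/(1-\beta)\le4s/k$.

Apply Theorem 1(a) to the cover with error $\eta/(4k)$. Store both sheets at the nodes of $\mathcal G$, using eight channels. Set the input of the second sheet to zero and multiply the output of the first by $1+\beta$. The resulting nonnegative network is within $\eta/(2k)$ of $B$ in $\|\cdot\|_\infty$.

Its row sums are within $\eta/(2k)$ of one, so Lemma 1 gives an averaging network within $\eta/k$ of $B$. Composing it $k$ times approximates $B^k$ within $\eta$, and hence $Q^s$ within $4\eta$. One more layer handles $P^{2s+1}$. The depth is $O\big(\sqrt s\,(\varepsilon^{-1}\log2N)^{C'}\big)$ for an absolute constant $C'$.

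**A mixture.** Let $\alpha=\eta/(8\nu^2)$, $s_0=k$, and $s_{j+1}=\lceil(1+\alpha)s_j\rceil$. For every exponent $t=2s+r$ with $r\in\{0,1\}$ and $s\ge k$, round $s$ down to the nearest $s_j$. By Lemma 7, this changes $M$ by at most $3\eta$.

Evaluate the distinct remaining powers one after another, using two further channels for the input and the running sum. Powers with $t<2k$ are computed directly, in total depth $O(k^2)$. The others use the construction above, and $\sum_{s_j\le m}\sqrt{s_j}=O(\sqrt m/\alpha)$. The total error is at most $7\eta=\varepsilon$, the width is ten, and the depth has the stated form. Lemma 1 completes the proof. ∎

### A.6 Proof of Corollary 1

In all cases, the realized and target rows assign masses differing by at most $\varepsilon$ to each ball around $u$. The range inequalities follow from the definition of $r_q$.

Each state entry is a convex combination of at most $10(\Delta+1)$ earlier entries. Rounding the weights, products, and sums multiplies each term by a factor within $(1+\mathsf u)^{10\Delta+11}-1$ of one. Expand an output as a sum over paths through the $T$ layers. Each path weight then has relative error at most $(1+\mathsf u)^{(10\Delta+11)T}-1$. The exact path weights are nonnegative and sum to one, which gives the bound. ∎

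### A.7 Proof of Proposition 1

Label the corners by $\sigma\in\{\pm1\}^k$, and choose $\theta\in(0,\pi/(2\ell)]$ with $\cos(\ell\theta)=1-2/k$. At the node $j$ steps from $\sigma$ toward an adjacent corner $\sigma'$, define
$$
f_i=\frac{\sigma_i\sin((\ell-j)\theta)+\sigma_i'\sin(j\theta)}{\sin(\ell\theta)},\qquad i=1,\dots,k.
$$
The sine addition formula gives $Pf_i=(\cos\theta)f_i$ at interior nodes. It gives the same at a corner, because the mean of $\sigma_i'$ over adjacent corners is $\sigma_i\cos(\ell\theta)$. Since $1-\cos\theta\ge(1-\cos\ell\theta)/\ell^2=2/(k\ell^2)$, we have
$$
Rf_i=\lambda f_i,\qquad \lambda=\frac1{1+(m-1)(1-\cos\theta)}\le\frac15 .
$$

On a subdivided edge in direction $i$, $|f_i|\le1$. On any other subdivided edge, $f_i=\sigma_i\cos((\ell/2-j)\theta)/\cos(\ell\theta/2)$. There it has constant sign and satisfies $1\le f_i^2\le k/(k-1)$. Writing $f=(f_1,\dots,f_k)$, we obtain $|f(u)|^2\le k+1$ at every node.

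If $d(u,v)\le T$, a shortest path from $u$ to $v$ lies in a connected union of at most $T/\ell+2$ subdivided edges. For each direction $i$ not used by them, $f_i(u)f_i(v)\ge1$. For the other directions this product is at least $-2$. An averaging network of depth $T$ therefore satisfies
$$
\sum_i\langle f_i,Af_i\rangle_\pi=\sum_{u,v}\pi_uA(u,v)\,f(u)\cdot f(v)\ge k-3(T/\ell+2).
$$

Either error hypothesis bounds the same sum by $(\frac15+\frac14)(k+1)$. Hence $T/\ell\ge(0.55k-6.45)/3\ge k/10$ for $k\ge26$. Finally, $N=k\ell\,2^{k-1}$ and $\ell\le2^k$ give $\log N=\Theta(k)$, so $k\ell=\Theta(\sqrt{m\log N})$. ∎
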